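# Token Ranking Signatures of Perturbed, Large-Vocabulary Language Models Are Forgeable

Claude

*Autonomous unpublished manuscript*

## Abstract

The token rankings that a language model can output form a signature of its unembedding matrix, and copying this signature is $\exists\mathbb R$-hard in the worst case. We show that it takes polynomial time in a smoothed setting. Take any unembedding matrix and any distribution of hidden states, with rows and states of norm at most one. Add Gaussian noise of size $\sigma$ to the matrix and to each hidden state. Suppose that the hidden size $d$ is at least an absolute constant $C$, and that the vocabulary has $v\ge(d/\sigma)^C$ tokens. From polynomially many full rankings, an attacker who knows neither the matrix nor the distribution can build a matrix of the same width that exactly reproduces all but a $v^{-1/40}$ fraction of the model's rankings. The attacker can also forge outputs: new rankings that are feasible for the true matrix and far from every observed one. Without the noise, the first guarantee would imply $\exists\mathbb R\subseteq\mathsf{RP}$. The result is asymptotic, with $C$ far too large for present-day models, and it does not cover top-$k$ rankings.

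## 1 Introduction

Several recent methods identify a language model by the geometry of its outputs. Logits are the image of a $d$-dimensional hidden state under a $v\times d$ unembedding matrix, or *head*. This confines them to a model-specific subspace or ellipse (Finlayson et al., 2024; 2026a). Such constraints can be learned from log-probabilities in polynomial time, and hence copied.

Finlayson et al. (2026b) proposed revealing only the order of the logits. They showed that the set of feasible rankings identifies the head, and that fitting a head to given rankings is $\exists\mathbb R$-hard. They left open whether this problem is hard on average, and whether individual outputs can be forged. They also gave an approximate stealing attack for Gaussian hidden states, but argued that it is too coarse for forgery and that violating its assumptions leaves an irreducible error.

We answer both questions for full rankings and large vocabularies, using smoothed analysis (Spielman and Teng, 2004). An adversary picks the head and the hidden-state distribution, and both are then slightly perturbed. If $d$ exceeds a constant and $v$ exceeds a fixed polynomial in $d$ and the inverse noise level, **both parameters and outputs can be forged in polynomial time**. The rows may be clustered or highly correlated. The hidden states may be far from Gaussian and may depend on the head.

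This matters for the forensic use of the signature. Suppose an investigator tests supposedly leaked weights by checking that a few fresh API rankings are feasible for them. In our setting, weights built from API access alone pass this test. A new ranking that is feasible for the true weights need not have come from the model either.

The difficulty is precision. The closest two logits in a ranking are about $v^{-2}$ apart, and a forgery must order every pair correctly. Our attack has three stages:

1. A linear program turns rankings into coarse estimates of hidden states.
2. Further linear programs sharpen the estimates to accuracy $v^{-1.995}$.
3. A quadratic program averages over many nearly tied pairs, which locates the hyperplanes where tokens swap to an average accuracy finer than $v^{-2}$.

Unlike the earlier attack, ours needs no model of the hidden-state distribution beyond the added noise, and it reproduces entire rankings exactly. It is not practical, because its exponents are enormous.

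## 2 Related Work

Carlini et al. (2024) and Finlayson et al. (2024) steal the last layer from logit information. For Gaussian utilities, Cherapanamjeri et al. (2025) learn the mean and covariance from three-way rankings. Without distributional assumptions, fitting a head to rankings is known as vector unfolding or monotone rank. Its uniqueness is studied by Arias-Castro et al. (2023), and its combinatorics by Lienkaemper (2024).

The closest complexity results are smoothed analyses of $\exists\mathbb R$-hard realization problems (van der Hoog et al., 2019; Erickson et al., 2020). They show that perturbed instances have realizations with few bits, but they do not find one from the combinatorial data. Dorfer et al. (2026) give an approximation scheme for dense order-type instances that may violate a small constant fraction of the constraints. That is too weak here, since one wrong comparison spoils a ranking.

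We borrow several ideas. Undoing unknown monotone distortions through an additive relation goes back to Donnell et al. (1994), and is used for subspace identification by Lyu and Fu (2022). Our use of Gaussian integration by parts follows Brillinger (1982). The structure in Lemma 5 is a quantitative form of parallel redrawing (Whiteley, 1996). The last stage combines Neyman's (1959) orthogonal scores with a device resembling Lewbel's (2000) special regressor.

## 3 The signature of a perturbed model is forgeable

A ranking is *feasible* for a head $W$ if it equals $\operatorname{argsort}(Wx)$, without ties, for some $x\in\mathbb R^d$.

**Definition 1 (Perturbed model).** Let $w_1^0,\dots,w_v^0$ be any vectors in the unit ball of $\mathbb R^d$, and let $0<\sigma\le1$. The head $W$ has rows $w_i=w_i^0+\sigma g_i$, where the $g_i$ are independent standard Gaussians. Each query independently returns $\operatorname{argsort}(Wh)$, where $h=h^0+\sigma g$. Here $g$ is a fresh standard Gaussian and $h^0$ is drawn from an arbitrary distribution $\mathcal D$ on the unit ball.

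The attacker knows $v$ and $d$, sees only the rankings, and has no control over $h$. For a token-indexed quantity such as $w$, we write $w_{ij}=w_i-w_j$. Let $u_{ij}=w_{ij}/\|w_{ij}\|$. The *tie density* $\pi_{ij}$ is the density of $\langle u_{ij},h\rangle$ at zero.

**Theorem 1.** *There are an absolute constant $C$ and a randomized polynomial-time attacker with the following property. Let $d\ge C$ and $v\ge(d/\sigma)^C$. With probability at least $1-1/v$ over $W$, the following holds for every $\mathcal D$, even one that depends on $W$. From $v^C$ rankings the attacker computes a rational $v\times d$ matrix $Y$ such that, with probability at least $1-v^{-1/C}$, there is an invertible matrix $A$ for which:*

*(a) **Parameters are forged.** For a fresh hidden state $h$,*
$$\Pr[\operatorname{argsort}(YAh)\ne\operatorname{argsort}(Wh)]\le v^{-1/40}.$$

*(b) **Outputs are forged.** Given one more ranking, the attacker generates a new one. With probability at least $1-v^{-1/40}$, it is feasible for $W$, and it differs from every observed ranking, and from its reversal, on at least $v^{3/2}$ pairs of tokens.*

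*(c) **The forgery extends to almost all directions if tokens mix.** If every $\pi_{ij}\ge v^{-1/200}$, then $\operatorname{argsort}(YAx)=\operatorname{argsort}(Wx)$ for all but a $v^{-1/40}$ fraction of unit vectors $x$.*

By (a), $Y$ passes a feasibility test on $m$ fresh rankings with probability at least $1-mv^{-1/40}$. The distance requirement in (b) excludes trivial forgeries, such as reversing a ranking or swapping two neighbors.

The large vocabulary and the error allowance do not make the problem easy by themselves.

**Proposition 2.** *Fix $d\ge2$ and $C$. If a polynomial-time attacker achieves (a) with probability $1/2$ for $\sigma=0$ and all $v\ge d^C$, then $\exists\mathbb R\subseteq\mathsf{RP}$.*

*Proof.* It is $\exists\mathbb R$-hard to decide whether a list of rankings is feasible for some head of width two (Finlayson et al., 2026b, Theorem 2, using Hoffmann and Merckx, 2018).

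To raise the width by one, add a token and list each ranking twice, with the new token first and last. A new coordinate realizes the doubled list if the old list was feasible. Conversely, some convex combination of the two witnesses for a ranking ties the new token with token 1 and preserves the old order. These combinations all lie in one hyperplane, so the old list is feasible in one dimension less.

After reaching width $d$, add tokens with rows $w_1+j\delta(w_2-w_1)$ for $j=1,2,\dots$ and tiny $\delta>0$. Their positions are determined by the order of tokens 1 and 2. Add enough that $v\ge d^C$ and $v^{1/40}$ exceeds the length of the list. Run the attacker on uniform samples from the list. If the list is feasible, (a) makes all of it feasible for $Y$, which linear programming verifies. ∎

**Conventions.** We use the scales
$$\tau=v^{-1/6},\qquad \lambda=v^{-1/1000},\qquad \kappa=v^{\varepsilon}.$$
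We write $a\lesssim b$ or $a=\tilde O(b)$ when $|a|\le\kappa^{O(1)}b$, with an absolute exponent, and $a\asymp b$ when $a\lesssim b\lesssim a$. Each $K$ is a sufficiently large fixed power of $\kappa$. We choose $\varepsilon$ small enough that these factors are absorbed by gaps between powers of $v$. We then choose $C$ large, so that in particular $d,1/\sigma\le\kappa$.

An event holds *with overwhelming probability* (w.o.p.) if increasing $C$ makes its failure probability smaller than any prescribed power of $1/v$. A hidden state is *moderate* if $\kappa^{-2}\le\|h\|\le2\kappa$, which holds w.o.p. Computations are carried out to sufficiently fine inverse-polynomial precision.

For a hidden state $h$, let $\ell_i=\langle w_i,h\rangle$ and $y_{ij}=\operatorname{sgn}\ell_{ij}$. Write $i\succ j$ if $y_{ij}=1$. Let $\rho_i$ be the fraction of tokens ranked no higher than $i$. Finally,
$$\operatorname{avg}_i=\frac1v\sum_i,\qquad \operatorname{avg}_{ij}=\frac1{v^2}\sum_{i\ne j},\qquad \Lambda_s(x)=\frac{(1-|x|/s)_+}{s}.$$

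## 4 Rankings expose hidden states

Rankings cannot reveal the basis of $\mathbb R^d$ or the length of $h$. We recover $h$ up to these two ambiguities.

**Definition 2 (Decoder).** A *decoder* is a polynomial-time map from rankings to unit vectors $\hat h$. It has *accuracy* $\theta$ and *failure probability* $p$ if, for some fixed matrix $B$ with $\|B\|,\|B^{-1}\|\lesssim1$,
$$\Pr[\|\hat h-\bar h\|>\theta]\le p,\qquad\text{where }\bar h=Bh/\|Bh\|.$$
We write $\bar w_i=B^{-\top}w_i$ for the true rows in the decoder's basis.

**Theorem 3.** *In the setting of Theorem 1, the attacker can construct, with probability $1-O(1/\kappa)$, a decoder with accuracy $v^{-1.995}$ and failure probability $v^{-101}$.*

**A first decoder.** Any logit vector is a linear combination of $d$ generic others. Ranks distort each vector by an unknown monotone function, but the search for functions that restore the relation is linear.

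Take $d+1$ rankings $r_0,\dots,r_d$ as *anchors*. Given a ranking $r$, use a linear program to find $z^1,\dots,z^d\in[-K,K]^v$. Each $z^\alpha$ must have total variation at most $K$ along $r_\alpha$, and their sum $z$ must satisfy
$$z_i-z_j\ge\rho_i-\rho_j-v^{-1/3}\qquad\text{whenever }i\succ j\text{ in }r.\tag{1}$$
Let $J_\alpha(i;r)$ be the mean of $z^\alpha$ over the $\lfloor v^{0.99}\rfloor$ tokens just above $i$ in $r_\alpha$, minus its mean over equally many just below. Token $i$ votes for the unit vector along
$$\big(J_\alpha(i;r)/J_\alpha(i;r_0)\big)_{\alpha=1}^d,$$
or for zero if this is undefined. The decoder normalizes the coordinatewise median of the votes.

**Lemma 4.** *With probability $1-O(1/\kappa)$ over the anchors, this decoder has accuracy $v^{-1/5}$ w.o.p.*

**A first head.** Suppose we have a decoder with accuracy $\theta\in[v^{-1.995},v^{-1/5}]$ and failure probability at most $1/(vn)$, where $v^{100}\le n\le v^{O(1)}$. Decode $n$ rankings, indexed by $t$. Find a head $X$ with entries in $[-K,K]$ such that
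$$
\begin{aligned}
\langle X_{ij},\hat h_t\rangle&\ge\max(-K\theta,\ \rho_{ti}-\rho_{tj}-\tau)&&\text{whenever }i\succ_t j,\\
\tfrac1n\textstyle\sum_t y_{tij}\langle X_{ij},\hat h_t\rangle&\ge1&&\text{for all }i\ne j.
\end{aligned}\tag{2}
$$

This head need not be close to the true one. Two groups of tokens that never interleave could be shifted and rescaled separately. The next lemma says that this is essentially the only freedom. Call a pair *active* if $\pi_{ij}\ge\beta:=v^3/n$.

**Lemma 5.** *With probability $1-O(1/\kappa)$, program (2) is feasible and every solution has the following properties.*

*(a) Every active pair has $X_{ij}=\mu_{ij}\bar w_{ij}+E_{ij}$, with $\mu_{ij}\asymp1$ and $\|E_{ij}\|\lesssim\theta$. There are vectors $Z_i=\tilde O(\theta)$ such that $E_{ij}=Z_i-Z_j$ for all but $\tilde O(v)$ active pairs. We call the pairs with this property* clean.

*(b) With probability at least $1-v^6/n$, a fresh $h$ is* typical*: it is moderate, it is decoded to accuracy $\theta$, and every inactive pair has $|\ell_{ij}|\gtrsim1$ and $y_{ij}\langle X_{ij},\bar h\rangle\gtrsim1$.*

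*(c) $\operatorname{avg}_i Bg_iX_i^\top=\gamma I+\tilde O(\tau)$ for some $\gamma\asymp1$.*

**A better decoder.** By (a), only a correction of size $\tilde O(\theta)$ is needed, so we can linearize. Decode $n/v^7$ fresh rankings. Find $Z'$ with entries at most $K\theta$, and vectors $\delta_t$ with entries at most $\theta$, such that for every $t$,
$$\sum_{i\succ_t j}\big(-\langle X_{ij}-Z'_{ij},\hat h_t\rangle-\langle X_{ij},\delta_t\rangle-\theta\lambda^2\big)_+\le Kv^2\theta^2\lambda^2.\tag{3}$$
Round the entries of $X-Z'$ to multiples of $v^{-4}$, and call the result $X'$. On a new ranking, the new decoder finds $h'$ with $\|h'-\hat h\|_\infty\le\theta$ and
$$\sum_{i\succ j}\big(-\langle X'_{ij},h'\rangle-2\theta\lambda^2\big)_+\le Kv^2\theta^2\lambda^2,\tag{4}$$
using the same $K$ as in (3). It returns $h'/\|h'\|$.

**Lemma 6.** *With probability $1-O(1/\kappa)$, the new decoder has accuracy $\theta\lambda^{1/3}$ and failure probability at most $v^{10}/n$. Its basis is $(I+\tilde O(\theta))B$.*

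Lemmas 4–6 are proved in Appendix B.

*Proof of Theorem 3.* Start from Lemma 4 and apply Lemma 6 a total of $5385$ times. Divide $n$ by $v^{11}$ after each round, so that the last round uses $n=v^{111}$. The norms of $B$ and $B^{-1}$ change by a factor $1+o(1)$ overall. ∎

## 5 Near ties expose parameters (and the signature)

An error of $v^{-1.995}$ still exceeds the smallest logit gaps. We remove the remaining error in the head by averaging over many rankings.

Set $\theta=v^{-1.995}$, $n=v^{100}$ and $\eta=v^{-3/2}$, and solve (2) once more. For a ranking with decoded state $\hat h$, define the residuals
$$D_{ij}=\tfrac12y_{ij}-\int_0^{\langle X_{ij},\hat h\rangle}\Lambda_\eta.$$
To first order, a residual is a sum of three terms: a sign fluctuation that averages out, the error in the head, and the error in $\hat h$. We cancel the last term by testing the residuals only against directions that a change of hidden state cannot explain.

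For $\Phi\in\mathbb R^{v\times d}$ and a unit vector $p$, let
$$H_p(\Phi)=\min_{\delta\in\mathbb R^d}\ \operatorname{avg}_{ij}\Lambda_{K\tau}(\langle X_{ij},p\rangle)\big(\langle\Phi_{ij},p\rangle+\langle X_{ij},\delta\rangle\big)^2+\tau\|\delta\|^2.\tag{5}$$
The minimizer $\delta^\Phi(p)$ is linear in $\Phi$, so $H_p$ is a positive semidefinite quadratic form. Put
$$c_{ij}^\Phi(p)=\langle\Phi_{ij},p\rangle+\langle X_{ij},\delta^\Phi(p)\rangle,\qquad L(\Phi)=\operatorname{avg}_{ij}c^\Phi_{ij}(\hat h)D_{ij}.$$

The attacker draws $v^{40}$ fresh rankings and minimizes the sample mean of $H_{\hat h}(Z')+2L(Z')$ over matrices $Z'$ with entries at most $K\theta$. This is a convex quadratic program. The forged head is $Y=X-Z'$.

**Theorem 7.** *Suppose the conclusions of Lemma 5 hold. W.o.p. there is a matrix $A=(I+\tilde O(\theta))B$ such that the angles $\varphi_{ij}$ between $A^\top Y_{ij}$ and $w_{ij}$ satisfy $\varphi_{ij}\lesssim\theta$ for every active pair, and*
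$$\sum_{\text{active }ij}\pi_{ij}\varphi_{ij}\le v^{-1/30}.$$

The proof is in Appendix C.

*Proof of Theorem 1.* (a) On a typical $h$, Lemma 5(b) shows that $YAh$ orders all inactive pairs correctly. An active pair is misordered only if $|\langle u_{ij},h\rangle|\lesssim\varphi_{ij}$. By (8) below, this has probability $\tilde O(\pi_{ij}\varphi_{ij})$. Sum over pairs and apply Theorem 7.

(b) Decode the extra ranking, draw a standard Gaussian $g'$, and output $\operatorname{argsort}(Y(\hat h+\tau g'))$. Let $h'=A^{-1}(\hat h+\tau g')$. If $h$ is typical, then w.o.p. $h'=h/\|Bh\|+\tilde O(\tau)$, so inactive pairs are ordered as in $Wh'$.

An active pair is misordered only if $|\langle u_{ij},h'\rangle|\lesssim\varphi_{ij}$. This requires $|\langle u_{ij},h\rangle|\lesssim\tau$, which has probability $\tilde O(\tau\pi_{ij})$. Given $h$, it has probability $\tilde O(\varphi_{ij}/\tau)$. So the output equals $\operatorname{argsort}(Wh')$ except with probability $\tilde O(v^{-1/30})$.

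Suppose this ranking is within $v^{3/2}$ inversions of the ranking of $\pm h''$, for an observed state $h''$. Then the two vectors $\rho$ differ by at most $2v^{-1/2}$ on average. By (7) below, with $F=\rho$, the vector $h'$ is within $\tilde O(v^{-1/2})$ of the line through $h''$. Over $g'$, this has probability at most $\tilde O(v^{-1/2}/\tau)^{d-1}\le v^{-d/4}$. The number of rankings used is a fixed polynomial in $v$, so a union bound applies when $C$ is large.

(c) All pairs are active, so $\sum\varphi_{ij}\le v^{1/200-1/30}\le v^{-1/40}$. A uniformly random direction misorders a pair with probability at most $\varphi_{ij}$. ∎

## 6 Conclusion

For full rankings and polynomially large vocabularies, worst-case hardness does not protect the ranking signature against small perturbations. A passive observer can recover hidden states up to a change of basis and scale, build weights that pass the feasibility test, and generate new feasible rankings.

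Our forgery agrees with the true head on almost all rankings by probability. We do not claim that the two feasible sets are identical. We also need noise in both the head and the hidden states, and a vocabulary much larger than current models have. Two questions remain for providers: whether a comparable attack exists when $v$ is a constant multiple of $d$, and whether one exists for top-$k$ rankings. Our first decoder needs the same tokens to appear in many rankings, which truncation can prevent.

## Appendix A: Perturbed models are regular

Fix a large even constant $q$ before choosing $C$. For $F:\mathbb R\to\mathbb R$, let $\|F\|$ be $\sup|F|$ plus the total variation of $F$.

**Lemma 8.** *With probability at least $1-1/v$, the head satisfies:*

*(i) $\|g_i\|\le\kappa$ for all $i$.*

*(ii) $\|\sum_ix_iw_i\|\ge\kappa^{-2}\|x\|_\infty$ for all $x$ with at most $2q$ nonzero entries.*

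*(iii) For all linear forms $L_1,L_2$ on $\mathbb R^{2d}$ and all $F_1,F_2$ of bounded variation, the average*
$$\operatorname{avg}_iF_1(L_1(w_i,g_i))\,F_2(L_2(w_i,g_i))$$
*is within $\kappa v^{-1/2}\|F_1\|\|F_2\|$ of its expectation under fresh noise.*

*Proof.* Part (i) is a Gaussian tail bound. For (ii), a row is within $\sigma/\kappa$ of the span of $2q-1$ given others with probability at most $\kappa^{-(d-2q)}$. Take a union bound over $v^{2q}$ choices.

For (iii), intersections of two halfspaces have VC dimension $O(d)$. By the Vapnik–Chervonenkis inequality, their empirical frequencies deviate from their means by $O(\sqrt{d\log v/v})$, uniformly, with probability $1-v^{-2}$. The symmetrization proof needs only independence of the points. Write each $F$ as a constant plus an integral of indicators of half-lines. ∎

From now on $W$ is fixed and satisfies Lemma 8. The lemma is uniform over directions, which is why $\mathcal D$ may depend on $W$.

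**Logit distributions.** For moderate $h$, let $f$ be the density of $\langle w_i^0+\sigma g,h\rangle$ with $i$ uniform. Its supremum, variation and Lipschitz constant are $\tilde O(1)$. Lemma 8(iii) gives
$$\operatorname{avg}_iF(\ell_i)=\int Ff+\tilde O(v^{-1/2}\|F\|),\tag{6}$$
$$\operatorname{avg}_ig_iF(\ell_i)=\sigma\Big(\int f\,dF\Big)h+\tilde O(v^{-1/2}\|F\|).\tag{7}$$
For (7), truncate each projection of $g_i$ at $\pm\kappa$ and use Gaussian integration by parts.

Regard $\rho$ as the empirical distribution function of the logits. By (6),
$$|\rho_i-\rho_j|\lesssim|\ell_{ij}|+v^{-1/2}\qquad\text{and}\qquad\int f\,d\rho=\int f^2+\tilde O(v^{-1/2})\gtrsim1.$$

**Monotone interpolation.** Suppose $z_i-z_j\ge\rho_i-\rho_j-s$ whenever $i\succ j$. Then $z_i=F(\ell_i)+O(s)$ for a function $F$ with $F-\rho$ nondecreasing and $\|F\|=O(1+\|z\|_\infty)$. Indeed, let $F-\rho$ be the running maximum of $z_j-\rho_j$ along the ranking.

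**Tie probabilities.** Given $h^0$ and a unit vector $u$, the density of $\langle u,h\rangle$ on $[-\sigma^2,\sigma^2]$ is within a factor $e^{3/2}<5$ of its value at zero. Hence, for $s\le\sigma^2$ and either sign,
$$s\pi_{ij}/5\le\Pr[0<\pm\langle u_{ij},h\rangle\le s]\le5s\pi_{ij}.\tag{8}$$

**General position.** Take $d+1$ independent hidden states. With probability $1-O(1/\kappa)$, they are moderate and each is at distance at least $\sigma\kappa^{-3}$ from the span of any $d-1$ others. Then any $d$ of them form a basis with condition number $\tilde O(1)$, in which all coordinates of the remaining state have magnitude $\asymp1$.

The next lemma lets us pass between fine and coarse near ties. For $v^{-2}\le\eta\le\tau$, put $\zeta(\eta)=\tau+(v^2\eta)^{-1/2}$.

**Lemma 9.** *Let $\psi_{ij}$ be fixed functions supported in $|x|\lesssim\tau$, with $\int\psi_{ij}=0$, $\int|\psi_{ij}|\lesssim1$ and $|\psi_{ij}|\lesssim1/\eta$. Then w.o.p. $\operatorname{avg}_{ij}\psi_{ij}(\ell_{ij})=\tilde O(\zeta(\eta))$.*

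*Proof.* Condition on $h^0$ and expand the $q$th moment. Each term is a multigraph on tokens with $q$ edges. Say it has $a$ components consisting of a single edge. Say the other $q'=q-a$ edges form $c$ components, whose spanning forest has $r$ edges. Then $c\le q'/2$.

By Lemma 8(ii), the $a+r$ forest variables $\ell_{ij}$ are jointly Gaussian with covariance at least $\sigma^2\kappa^{-4}I$, up to a constant depending on $q$. Their density and its derivatives of order at most $q$ are therefore $O_q(\kappa^{O(q)})$.

Integrate by parts in the $a$ isolated variables. Each antiderivative has $L^1$ norm $\tilde O(\tau)$. Use the $L^1$ bound for the other forest edges, and the supremum bound for the remaining $q'-r$ edges. The term is at most $O_q(\kappa^{O(q)})\,\tau^a\eta^{-(q'-r)}$.

There are at most $v^{2a+r+c}$ terms of each shape. After dividing by $v^{2q}$, a shape contributes $O_q(\kappa^{O(q)})$ times
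$$\tau^a(v^2\eta)^{-(q'-r)}v^{-(r-c)}\le\tau^a\min(v^2\eta,v)^{-q'/2}\le\zeta(\eta)^q.$$
Markov's inequality, with one more factor of $\kappa$ in the threshold, gives failure probability $O_q(\kappa^{-q})$. ∎

In particular, for fixed coefficients $|b_{ij}|\le1$, w.o.p.
$$\operatorname{avg}_{ij}b_{ij}(\Lambda_\eta-\Lambda_\tau)(\ell_{ij})=\tilde O(\zeta),\qquad \operatorname{avg}_{ij}b_{ij}y_{ij}\Lambda_\eta(\ell_{ij})=\tilde O(\zeta).\tag{9}$$
By (6), $\operatorname{avg}_{ij}\Lambda_\tau(\ell_{ij})\lesssim1$. Any $\tilde O(v)$ pairs contribute $\tilde O(1/(v\tau))$ to this average. So w.o.p.
$$\operatorname{avg}_{ij}\Lambda_\eta(\ell_{ij})\lesssim1,\quad\text{and a fixed set of }\tilde O(v)\text{ pairs contributes }\tilde O(\zeta).\tag{10}$$

We also apply (9) to linear and quadratic forms whose coefficients are fixed but whose arguments depend on $h$. This is legitimate, because we can apply it to each of the $O(d^2)$ coefficients separately.

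## Appendix B: Proofs for hidden-state recovery

### Proof of Lemma 4

Let $a_0,\dots,a_d$ be unit vectors along the anchor states, which we may assume are in general position. Let $a=\sum_{\alpha\ge1}c_\alpha a_\alpha$ be the unit vector along the state of $r$. W.o.p. $a$ is at distance $\gtrsim1$ from each line $\mathbb Ra_\alpha$ with $\alpha\ge1$. Then at least two of the $c_\alpha$ have magnitude $\gtrsim1$. This also holds for $r=r_0$.

Let $\Gamma$ be the Gram matrix of $a_1,\dots,a_d,a$. In the basis $a_1,\dots,a_d$, the tensor $\sum x_\alpha a_\alpha a_\alpha^\top+xaa^\top$ has matrix $\operatorname{diag}(x_\alpha)+xcc^\top$. An off-diagonal entry controls $x$, and the diagonal entries then control the $x_\alpha$. So the entrywise square $\Gamma^{\circ2}$ has least eigenvalue $\gtrsim1$. By the Schur product theorem, the same bound holds for every $\Gamma^{\circ k}$ with $k\ge2$.

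*Solutions are locally affine.* Program (1) is feasible, by taking $z_i^\alpha$ to be a suitable common multiple of $c_\alpha\langle w_i,a_\alpha\rangle$. For any solution, write
$$z_i^\alpha=F_\alpha(\langle w_i,a_\alpha\rangle),\qquad z_i=F(\langle w_i,a\rangle)+O(v^{-1/3}).$$
All these functions have norm $\tilde O(1)$, and $F-\rho$ is nondecreasing. Let $R(w)=\sum_\alpha F_\alpha(\langle w,a_\alpha\rangle)-F(\langle w,a\rangle)$. Expanding the square and using Lemma 8(iii),
$$\operatorname{avg}_i\mathbb E_g R(w_i^0+\sigma g)^2\lesssim v^{-1/2}.$$
For 99% of tokens, the $i$th term is itself $\tilde O(v^{-1/2})$.

Fix such a token. Expand the $d+1$ summands of $R(w_i^0+\sigma g)$ in orthonormal Hermite polynomials, and let $x_k$ collect their $k$th coefficients. The term equals $\sum_kx_k^\top\Gamma^{\circ k}x_k$.

The terms with $k\ge2$ show that each $F_\alpha$ is within $\tilde O(v^{-1/4})$ of an affine function, in $L^2$ of the law of $\langle w_i^0+\sigma g,a_\alpha\rangle$. The term with $k=1$ shows that the slope of this function is $s_ic_\alpha+\tilde O(v^{-1/4})$. Here $s_i=\int f_i\,dF\lesssim1$, where $f_i$ is the density of $\langle w_i^0+\sigma g,a\rangle$.

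By (6), $s_i\ge\int f_i\,d\rho=\int f_if+\tilde O(v^{-1/2})$. Cut $[-1,1]$ into at most $3/\sigma$ intervals of length at most $\sigma$. For 99% of tokens, the interval containing $\langle w_i^0,a\rangle$ contains at least a $\sigma/300$ fraction of these centers. For these tokens $s_i\gtrsim1$.

*Most votes are accurate.* Put $t_0=\sqrt{2\log(400d)}$. By Lemma 8(iii), 99% of tokens have $|\langle g_i,a_\alpha\rangle|\le t_0$ for every $\alpha\ge1$. For all but an $\tilde O(v^{-0.01})$ fraction of tokens, the blocks defining every $J_\alpha$ exist and have logits within $\sigma$ of token $i$'s. This is because the spans of the blocks, summed over $i$, total $\tilde O(v^{0.99})$.

For a token with all these properties, both blocks lie within $(t_0+1)\sigma$ of $\langle w_i^0,a_\alpha\rangle$, where the Gaussian density is $\gtrsim1$. By (6), replacing $F_\alpha$ with its affine approximation changes a block mean by $\tilde O(v^{-0.24})$.

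Let $G_{i\alpha}$ be the difference between the mean logits of the two blocks. It does not depend on $r$, and $G_{i\alpha}\gtrsim v^{-0.01}$ because $|\rho_j-\rho_k|\lesssim|\ell_{jk}|+v^{-1/2}$. Thus
$$J_\alpha(i;r)/G_{i\alpha}=s_i(r)c_\alpha(r)+\tilde O(v^{-0.23}).$$
At least 90% of tokens satisfy this for both $r$ and $r_0$, with $s_i(r),s_i(r_0)\asymp1$. Define $B$ by $Ba=(c_\alpha(r)/c_\alpha(r_0))_\alpha$. These tokens vote within $\tilde O(v^{-0.23})$ of $\bar h$, and so does the median. ∎

### Proof of Lemma 5

With probability $1-O(1/\kappa)$, all samples are moderate and correctly decoded, and the first $d+1$ are in general position. W.o.p. the sample mean of $|\langle u_{ij},h_t\rangle|$ is at least $\sigma/4$ for every pair. Then $X_i=K\bar w_i$ is feasible, with the thresholds in (2) chosen large enough.

We use the $\epsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension $D\ge2$, the probability that $n$ samples miss some member of probability at least $p$ is at most $2(2n)^D2^{-pn/2}$. So w.o.p. the sample meets every set of probability at least $\beta\theta/10$ defined by at most six linear inequalities.

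Fix a pair, and write $u=u_{ij}$ and $x=B^\top X_{ij}$. By (2), $\|x\|\asymp1$, and $y_{tij}\langle x,h_t\rangle\ge-\tilde O(\theta)$ on every sample.

*Active pairs.* Let $\xi$ be the unit vector along the component of $x$ orthogonal to $u$. Given $h^0$, the variables $\langle u,h\rangle$ and $\langle\xi,h\rangle$ are independent, and $|\langle\xi,h\rangle|\ge\sigma/2$ with probability at least $1/2$. By the density bound behind (8), the event
$$|\langle u,h\rangle|\le\theta,\qquad y_{ij}\langle\xi,h\rangle\le-\sigma/2$$
has probability at least $\beta\theta/10$. It therefore contains a sample, which forces $\langle x,\xi\rangle\lesssim\theta$. So $X_{ij}=\mu_{ij}\bar w_{ij}+\tilde O(\theta)$. The second line of (2) gives $\mu_{ij}\asymp1$.

*Inactive pairs.* Let $s=\sigma^2/10$ and $\hat x=x/\|x\|$. The event $V=\{y_{ij}\langle\hat x,h\rangle<-s\}$ contains no sample, so it has probability at most $\beta$. By (8), $\Pr[|\langle u,h\rangle|\le\sigma^2]\le10\beta$.

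On the set where $|\langle u,h\rangle|>\sigma^2$ and $|\langle\hat x,h\rangle|\le s$, translate $h$ by $-3sy_{ij}\hat x$. This map is injective, preserves $y_{ij}$, lands in $V$, and changes the density by a factor of at most 25. So that set has probability at most $25\beta$. A union bound over pairs proves (b).

*The active graph has no large independent set.* Let $m=\lceil5\kappa^4\rceil$. For every $h^0$, any $m$ tokens include two with $|\langle w_{ij},h^0\rangle|\le\kappa^{-3}\le\sigma\|w_{ij}\|$. Their conditional tie density is at least $1/5$. Averaging over $h^0$, some pair among the $m$ tokens has $\pi_{ij}\ge1/(5m^2)\ge\beta$.

*Groups.* By Turán's theorem, any set $U$ of at least $4m$ tokens induces an active graph of average degree at least $|U|/m-1$. Counting paths of length two, some distinct $i,j$ have at least $|U|/(4m^2)$ common neighbors in $U$. For two such neighbors $k,l$, sum the relations for the four edges of the cycle $ikjl$. By Lemma 8(ii), $\mu_{ik}=\mu_{il}+\tilde O(\theta)$.

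Hence the common neighbors satisfy $X_k=\mu\bar w_k+o+\tilde O(\theta)$ for a single $\mu\asymp1$ and a single vector $o$. Remove them as a *group* and repeat. This produces $\tilde O(1)$ groups and leaves fewer than $4m$ tokens.

*Merging groups.* Suppose groups with parameters $(\mu,o)$ and $(\mu',o')$ are joined by an active pair $ij$. Then
$$o-o'=(\mu_{ij}-\mu)\bar w_i-(\mu_{ij}-\mu')\bar w_j+\tilde O(\theta).$$
If they are joined by two disjoint pairs, subtract the two equations and use Lemma 8(ii). This gives $\mu-\mu'=\tilde O(\theta)$ and $o-o'=\tilde O(\theta)$.

Merge groups along all such links. Since there are $\tilde O(1)$ groups, each merged class has a single $(\mu,o)$ with error $\tilde O(\theta)$. Put $Z_i=X_i-\mu\bar w_i-o$ for tokens in a class, and $Z_i=0$ for leftover tokens. For pairs within a class, reset $\mu_{ij}=\mu$, which makes them clean.

The active pairs between two unlinked groups all share a token. So every remaining active pair meets a fixed set of $\tilde O(1)$ tokens. This proves (a).

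*Part (c).* Let $N=\operatorname{avg}_iBg_iX_i^\top$. For each sample, the numbers $\langle X_i,\bar h_t\rangle$ satisfy the hypothesis of monotone interpolation with slack $2\tau$. By (7), $N\bar h_t=\gamma_t\bar h_t+\tilde O(\tau)$ with $\gamma_t\asymp1$. Apply $N$ to the linear relation among the first $d+1$ samples. By general position, their $\gamma_t$ agree up to $\tilde O(\tau)$, and (c) follows. ∎

### Small residuals force a change of basis

For $\Phi\in\mathbb R^{v\times d}$, put $M_\Phi=\gamma^{-1}\operatorname{avg}_iBg_i\Phi_i^\top$.

**Lemma 10.** *Let $h$ be moderate and $\delta\in\mathbb R^d$. Put*
$$e_i=\langle\Phi_i,\bar h\rangle+\langle X_i,\delta\rangle,\qquad\mathcal E=\operatorname{avg}_{ij}\Lambda_\tau(\ell_{ij})e_{ij}^2.$$
*Then*
$$\operatorname{dist}(\delta+M_\Phi\bar h,\ \mathbb R\bar h)\lesssim\sqrt{\mathcal E}+\tau\big(\max_i\|\Phi_i\|+\|\delta\|\big).$$

*Proof.* Let $\omega_i=1/(f(\ell_i)+\tau)$ and $\hat f_i=\operatorname{avg}_j\Lambda_\tau(\ell_{ij})$. By (6), $\hat f_i=f(\ell_i)+\tilde O(\tau)$, so $|\omega_i\hat f_i-1|\lesssim\tau\omega_i\le1$. All logits lie in an interval of length $\tilde O(1)$, so (6) also gives $\operatorname{avg}_i\omega_i\lesssim1$. Hence $\operatorname{avg}_i\omega_i^2\hat f_i\lesssim1$.

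Consider
$$Q=\operatorname{avg}_{ij}\Lambda_\tau(\ell_{ij})\,\omega_ig_i\,(e_i-e_j).$$
Cauchy–Schwarz gives $\|Q\|\lesssim\sqrt{\mathcal E}$. The terms containing $e_i$ sum to $\operatorname{avg}_ig_ie_i+\tilde O(\tau\|e\|_\infty)$.

In the terms containing $e_j$, replace $\omega_i$ by $\omega_j$. On the kernel's support, $|\omega_i-\omega_j|\lesssim\tau\omega_i\omega_j\le\tau(\omega_i^2+\omega_j^2)$, so this costs $\tilde O(\tau\|e\|_\infty)$. By (7), each vector $\operatorname{avg}_i\Lambda_\tau(\ell_{ij})g_i$ is within $\tilde O(v^{-1/3})$ of $\mathbb Rh$.

Thus $\operatorname{avg}_ig_ie_i$ is within $\tilde O(\sqrt{\mathcal E}+\tau\|e\|_\infty)$ of $\mathbb Rh$. Multiply by $B/\gamma$ and use Lemma 5(c). ∎

### Proof of Lemma 6

Since $\theta\ge v^{-2}\lambda^{-5}$, we have $\zeta(s)\le2\lambda^2$ for all $s\ge\theta\lambda$.

*Feasibility.* With probability $1-O(1/v)$, all $n/v^7$ new samples are typical. Try $Z'=Z$ and $\delta_t=\bar h_t-\hat h_t$. The linearized gap in (3) is then $\langle X_{ij}-Z_{ij},\bar h_t\rangle+\tilde O(\theta^2)$. Clean and inactive pairs contribute nothing.

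Any other pair contributes $\tilde O(\theta)$, and only if $|\ell_{ij}|\lesssim\theta$. By (10), w.o.p. there are $\tilde O(v^2\theta\lambda^2)$ such pairs in each sample. So (3) is feasible.

*Generalization.* Linearization and rounding change each gap by less than $\theta\lambda^2$, so (4) is solvable on every sample. There are $\exp(\tilde O(v))$ possible matrices $X'$. One for which (4) is unsolvable with probability above $v^9/n$ survives all the samples with probability at most $e^{-v^2}$. So w.o.p. (4) is solvable on a fresh ranking except with probability $v^9/n$.

*Accuracy.* Take a fresh typical $h$ and any solution $h'$ of (4). Put $\Phi=X'-X+Z$ and $\delta=h'-\bar h$. Then $\delta$, the rows of $\Phi$, and the numbers $e_i$ of Lemma 10 are all $\tilde O(\theta)$.

Let $\eta=\theta\lambda$. Every pair with $|\ell_{ij}|\le\eta$ is active. If it is clean, then $\langle X'_{ij},h'\rangle=e_{ij}+\tilde O(\eta)$. Using (4) for the clean pairs and (10) for the rest,
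$$\operatorname{avg}_{ij}\Lambda_\eta(\ell_{ij})(-y_{ij}e_{ij})_+\lesssim\theta^2\lambda^2/\eta+\eta+\theta\lambda^2\lesssim\theta\lambda.$$
By (9), $\operatorname{avg}_{ij}\Lambda_\eta(\ell_{ij})y_{ij}e_{ij}=\tilde O(\theta\lambda^2)$. Since $|e|=ye+2(-ye)_+$, it follows that
$$\operatorname{avg}_{ij}\Lambda_\eta(\ell_{ij})e_{ij}^2\lesssim\theta^2\lambda.$$

Now $e_{ij}^2$ is a quadratic form in $(\bar h,\delta)$ with fixed coefficients, so (9) gives $\mathcal E\lesssim\theta^2\lambda$. Lemma 10 yields
$$\delta=-M_\Phi\bar h+\chi\bar h+\tilde O(\theta\sqrt\lambda),\qquad\chi=\tilde O(\theta).$$
Hence $h'=(1+\chi)(I-M_\Phi)\bar h+\tilde O(\theta\sqrt\lambda)$. In the basis $(I-M_\Phi)B$, the accuracy is at most $\theta\lambda^{1/3}$. The failure probabilities sum to at most $v^{10}/n$. ∎

## Appendix C: Proof of parameter recovery

Here $\theta=v^{-1.995}$ and $\eta=v^{-3/2}$, so $\zeta(\eta)\le2\tau$. Write $H_p(\Phi,\Psi)$ for the bilinear form of $H_p$, and put $k_{ij}=\Lambda_{K\tau}(\langle X_{ij},p\rangle)$. The normal equation of (5) gives
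$$\operatorname{avg}_{ij}k_{ij}c_{ij}^\Phi X_{ij}=-\tau\delta^\Phi,\qquad H_p(\Phi,\Psi)=\operatorname{avg}_{ij}k_{ij}c^\Phi_{ij}\langle\Psi_{ij},p\rangle.\tag{11}$$

**Lemma 11.** *For every fixed $\Phi$ with rows of norm at most one,*
$$\mathbb E\big[L(\Phi)+H_{\hat h}(\Phi,Z)\big]=\tilde O(\theta\sqrt\tau).$$

*Proof.* Comparing with $\delta=0$ in (5) gives $\|\delta^\Phi(p)\|\lesssim1/\tau$ for every unit $p$. The normal equation has least eigenvalue at least $\tau$, and its coefficients are $\tilde O(\tau^{-2})$-Lipschitz in $p$. So each $c_{ij}^\Phi$ is $\tilde O(\tau^{-4})$-Lipschitz in $p$.

Atypical states have probability at most $v^{-94}$ and contribute negligibly. At a typical state, inactive pairs have $D_{ij}=k_{ij}=0$, and $\operatorname{avg}_{ij}k_{ij}\lesssim1$. So $\delta^\Phi(\hat h)$ and $c^\Phi_{ij}(\hat h)$ are $\tilde O(\tau^{-1/2})$.

For an active pair, put
$$x_{ij}=\frac{\mu_{ij}\ell_{ij}}{\|Bh\|},\qquad \xi=\hat h-\bar h,\qquad \epsilon_{ij}=\langle E_{ij},\hat h\rangle+\langle X_{ij},\xi\rangle.$$
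Then $\langle X_{ij},\hat h\rangle=x_{ij}+\epsilon_{ij}+\tilde O(\theta^2)$. Let $\nu(x)=\frac12\operatorname{sgn}x-\int_0^x\Lambda_\eta$, an odd function supported in $[-\eta,\eta]$. Taylor expansion gives
$$D_{ij}=\nu(x_{ij})-\Lambda_\eta(x_{ij})\epsilon_{ij}+\tilde O(\theta^2/\eta^2)\,\mathbf 1\{|x_{ij}|\le2\eta\}.$$
We bound the contribution of each term to $L(\Phi)$.

*The remainder.* By (10), w.o.p. it contributes $\tilde O(\theta^2\tau^{-1/2}/\eta)\le\theta\tau$.

*The linear term.* The product $c_{ij}^\Phi\epsilon_{ij}$ is bilinear in $(\hat h,\delta^\Phi)$ and $(\hat h,\xi)$, with fixed coefficients. Lemma 9 therefore lets us replace $\Lambda_\eta(x_{ij})$ by $\Lambda_{K\tau}(x_{ij})$ at cost $\tilde O(\theta\tau^{-1/2}\zeta)=\tilde O(\theta\sqrt\tau)$. To handle the factor $\|Bh\|$, apply that lemma at each point of a grid of its possible values, with spacing $v^{-10}$.

Next replace $\Lambda_{K\tau}(x_{ij})$ by $k_{ij}$. Also replace $E_{ij}$ by $Z_{ij}$, which affects only $\tilde O(v)$ pairs. Both changes cost less than $\theta\tau$. By (11), the linear term contributes
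$$-H_{\hat h}(\Phi,Z)+\tau\langle\delta^\Phi,\xi\rangle+\tilde O(\theta\sqrt\tau)=-H_{\hat h}(\Phi,Z)+\tilde O(\theta\sqrt\tau).$$

*The odd term.* By (10), replacing $c_{ij}^\Phi(\hat h)$ with $c_{ij}^\Phi(\bar h)$ costs $\tilde O(\theta\eta\tau^{-4})\le\theta\tau$. The result no longer involves the decoder, so we may average over all moderate $h$.

For a given pair, $\nu(x_{ij})$ vanishes outside a slab $|\ell_{ij}|\lesssim\eta$, which has probability $\tilde O(\eta)$. Reflect $h$ across $u_{ij}^\perp$. This preserves $\|h\|$ and moves points of the slab by $\tilde O(\eta)$. Consequently:

- the density given $h^0$ changes by a factor $1+\tilde O(\eta)$;
- the weight $c_{ij}^\Phi(\bar h)$ changes by $\tilde O(\eta\tau^{-4})$;
- $x_{ij}$ becomes $-x_{ij}(1+\tilde O(\eta))$, so $\nu(x_{ij})$ becomes $-\nu(x_{ij})+\tilde O(\eta)$.

The expectation is thus $\tilde O(\eta^2\tau^{-4})=\tilde O(v^{-7/3})\le\theta\tau$. ∎

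### Proof of Theorem 7

The forms $H_{\hat h}$ and $L$ have $\tilde O(v^2)$ coefficients, each at most $v$ in magnitude. By Hoeffding's inequality, w.o.p. the sample objective is within $v^{-10}$ of its expectation throughout the feasible box.

The box contains $Z$. Put $\Phi=Z-Z'$, whose rows are $\tilde O(\theta)$. Comparing the objective at $Z'$ and at $Z$ gives
$$\mathbb EH_{\hat h}(\Phi)\le2\big|\mathbb E[L(\Phi)+H_{\hat h}(\Phi,Z)]\big|+O(v^{-10})\lesssim\theta^2\sqrt\tau.\tag{12}$$
Lemma 11 applies because the expectations are over a fresh state and the lemma holds for every $\Phi$.

At a typical state, apply Lemma 10 with $\delta=\delta^\Phi(\hat h)=\tilde O(\theta\tau^{-1/2})$. Every pair with $|\ell_{ij}|\le\tau$ is active and has $\langle X_{ij},\bar h\rangle=\tilde O(\tau)$. With $K$ large in (5), we get $\Lambda_\tau(\ell_{ij})\lesssim k_{ij}$. Hence $\mathcal E\lesssim H_{\hat h}(\Phi)+\theta^4$, and
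$$\delta=-M_\Phi\bar h+\chi\bar h+\tilde O(\sqrt{\mathcal E}+\theta\sqrt\tau),\qquad\chi=\tilde O(\theta\tau^{-1/2}).$$

Substitute this into $e_{ij}$. The term $\chi\langle X_{ij},\bar h\rangle$ is $\tilde O(\theta\sqrt\tau)$ on the kernel's support. So the vectors $b_{ij}=B^\top(\Phi_{ij}-M_\Phi^\top X_{ij})$ satisfy
$$\operatorname{avg}_{ij}\Lambda_\tau(\ell_{ij})\langle b_{ij},h\rangle^2\lesssim\mathcal E+\theta^2\tau.$$

Take expectations and use (12). Atypical states contribute negligibly, by Cauchy–Schwarz. Let $b_{ij}^\perp$ be the component of $b_{ij}$ orthogonal to $u_{ij}$. Given $h^0$ and $\ell_{ij}$, the variable $\langle b_{ij},h\rangle$ has variance $\sigma^2\|b_{ij}^\perp\|^2$. Also $\mathbb E\Lambda_\tau(\ell_{ij})\gtrsim\pi_{ij}$ by (8). Therefore
$$\operatorname{avg}_{ij}\pi_{ij}\|b_{ij}^\perp\|^2\lesssim\theta^2\sqrt\tau.\tag{13}$$

Set $A=(I-M_\Phi)B$. Every active pair has $A^\top Y_{ij}=\mu_{ij}w_{ij}+\tilde O(\theta)$, so $\varphi_{ij}\lesssim\theta$. A clean pair has $Y_{ij}=\mu_{ij}\bar w_{ij}+\Phi_{ij}$, so
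$$A^\top Y_{ij}=\mu_{ij}w_{ij}+b_{ij}+\tilde O(\theta^2),\qquad \varphi_{ij}\lesssim\|b_{ij}^\perp\|+\theta^2.$$
Since $\pi_{ij}\le1/\sigma$, Cauchy–Schwarz and (13) give
$$\sum_{\text{active }ij}\pi_{ij}\varphi_{ij}\lesssim v^2\theta\tau^{1/4}+v^2\theta^2+v\theta\lesssim v^{1/200-1/24}.$$
The last exponent is less than $-1/30$, which absorbs the hidden factor. ∎
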